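# Performance Measures in Electric Power Networks under Line Contingencies of Arbitrary Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transient caused by a line contingency can be quantified by its angle coherence and its primary control effort. Closed formulas for both are known for Dirac-$\delta$ faults of a single line, under homogeneity assumptions on the machines. We treat outages of any duration and of any number of lines, in linearized lossless networks with arbitrary inertias and dampings. Angle deviations are weighted by the dampings. For a single outage that leaves the network connected, we obtain the best possible upper bounds on both measures, relative to their Dirac-$\delta$ values, in terms of a topological number $\kappa$ and one time scale. If $\kappa\le1/4$, the Dirac-$\delta$ formulas are upper bounds at every duration. If $\kappa>1/4$ and the fault acts only on nodes with inertia, they underestimate the angle coherence measure for every sufficiently short outage. For simultaneous outages that leave the network connected, we determine the largest factors by which the two formulas can be exceeded. We also give error estimates that allow the network to split. Finally, for a line between two machines and under an explicit smallness condition, the bound on the control effort extends to sinusoidal power flows.

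## I. Introduction

A power grid that loses a transmission line is driven away from its synchronous state. If the line is reclosed in time, the machines oscillate against one another and then settle. Operators must rank many such contingencies, in grids whose inertia and damping vary widely and are not accurately known. Estimates that depend on few parameters, and that come with a guarantee, are therefore valuable.

Quadratic performance measures provide such estimates for disturbances of the power injections [1]–[3]. Coletta and Jacquod [4] extended them to line faults. They found that the angle coherence and the primary control effort equal the squared load of the faulted line times an explicit factor, which for the angle coherence involves the resistance distance [5]. Their formulas concern one line, whose loss does not split the network, and a Dirac-$\delta$ fault. They assume a uniform damping over inertia ratio, and identical machines for the angle coherence. Finite clearing times are examined in [4] only by simulation.

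Later works have relaxed some of these restrictions in other settings. For nodal disturbances, pulses of finite length and colored noise were treated under homogeneity assumptions [6], [7], and weak heterogeneity was treated perturbatively [8]. For line losses, [9] evaluates the rate of change of frequency. References [10], [11] screen outages of finite duration by computing trajectories and sampling overloads, and [12] certifies stability from Lyapunov functions. We know of no earlier bound that relates the measures of [4] at finite clearing time to their Dirac-$\delta$ values.

This paper gives such bounds and shows that they are optimal. Consider the linearized model, and a single line whose outage leaves the network connected. If the line joins two machines, let $\kappa$ be its susceptance times the resistance distance between its ends; other lines are covered by (9) below. Our main result implies that, for every clearing time and all inertias and dampings, each measure is at most its Dirac-$\delta$ value times
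$$
\Phi(\kappa)=\max_{x>0}\ \frac{\sin^2x}{x^2}\Big(1+\frac{\kappa}{1-\kappa}\sin^2x\Big),
$$
where the value at $x=0$ is included by continuity. This factor cannot be lowered, and it equals one exactly when $\kappa\le1/4$. We also find the optimal bounds at each given clearing time. Simultaneous outages, isolated machines and inertialess nodes with first order dynamics are included in further results. The last two are proposed as future work in [4].

We use no diagonalization of the dynamics. Two energy balances reduce the measures to the motion during the fault, and that motion is then represented by a positive spectral measure. Such representations and their sum rules are classical for passive systems. Mattei and Milton [13] and Nordebo and Stumpf [14] used them to bound transient responses, and our estimate of the step response in the proof of (20) is of their type. The extremal networks come from Foster's synthesis [15], and the nonlinear argument uses the energy function of Bergen and Hill [16]. What we add is the reduction of the line contingency problem to a moment problem, and the solution of that problem.

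Section II fixes the notation and Section III presents the model. Section IV derives exact expressions for the measures. Section V contains the main result, on single lines. Section VI treats multiple lines, Section VII treats sinusoidal flows, and Section VIII concludes.

## II. Mathematical Notation

We write $\mathbf 1$ for the vector of ones, $|x|$ for the Euclidean norm, and $e_{(\alpha,\beta)}=e_\alpha-e_\beta$ for the difference of two coordinate vectors. The pseudoinverse of a Laplacian $L$ is $L^\dagger$. The resistance distance between $\alpha$ and $\beta$ is $e_{(\alpha,\beta)}^\top L^\dagger e_{(\alpha,\beta)}$. The symbol $\preceq$ is the semidefinite order, and $(x)_+=\max(x,0)$.

Two functions appear throughout:
$$
s(X)=\frac{\sin X}{X},\qquad w(X)=\frac{2(1-\cos X)}{X^2}=s(X/2)^2, \tag{1}
$$
with $s(0)=w(0)=1$. They satisfy
$$
0\le1-s\le\min(3/2,\,X^2/6),\qquad 0\le 1-w\le\min(1,\,X^2/12).
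$$

## III. Power Network Model and Performance Measures

We consider a connected lossless network with constant voltage magnitudes and balanced injections. Parallel lines are allowed. Until Section VII the power flows are linear in the angles.

An *active* node has damping $d_i>0$ and inertia $m_i\ge0$. It is a machine if $m_i>0$, and a droop controlled node if $m_i=0$. A *passive* node has $m_i=d_i=0$. The labels $g$ and $c$ denote the active and passive blocks. The Laplacian of the physical network is $L^{\rm ph}$, and its Kron reduction [17] is
$$
L=L^{gg}-L^{gc}(L^{cc})^{-1}L^{cg}.
$$

The network rests at its operating point $\theta^\star$ until $t=0$. A set of lines is then opened, and it is reclosed at $t=\tau>0$.

**Assumption 1.** During the outage, every passive node remains connected to some active node.

Let $Z$ have one column $e_{(\alpha,\beta)}$ for each opened line. Let $b$ be the diagonal matrix of their susceptances, and let $P=bZ^\top\theta^\star$ collect their initial loads. During the outage, the deviation $\varphi=\theta-\theta^\star$ obeys
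$$
m_i\ddot\varphi_i+d_i\dot\varphi_i+(L^{\rm ph}\varphi)_i=(Zj)_i,\qquad j=P+bZ^\top\varphi . \tag{2}
$$
Define
$$
V=Z_g-L^{gc}(L^{cc})^{-1}Z_c,\qquad r=Z_c^\top(L^{cc})^{-1}Z_c . \tag{3}
$$
The next proposition is the reduction of [4], written for several lines at once. Outside its proof and Section VII, $\varphi$ and $\omega=\dot\varphi$ contain only the active components. On these we set $M={\rm diag}(m_i)$ and $D={\rm diag}(d_i)$.

**Proposition 1.** *The active nodes obey*
$$
M\ddot\varphi+D\dot\varphi+L\varphi=\begin{cases}p+K\varphi,&0\le t<\tau,\\0,&t\ge\tau,\end{cases} \tag{4}
$$
*with $\varphi(0)=0$, $M\omega(0)=0$ and*
$$
K=V(b^{-1}-r)^{-1}V^\top,\qquad p=V(b^{-1}-r)^{-1}b^{-1}P . \tag{5}
$$
*One has $0\preceq K\preceq L$ and $p\in{\rm range}\,K\subseteq\mathbf 1^\perp$. Moreover $V^\top L^\dagger V=Z^\top (L^{\rm ph})^\dagger Z-r$.*

*Proof.* The passive rows of (2) give $\varphi_c=(L^{cc})^{-1}(Z_cj-L^{cg}\varphi_g)$. Hence $Z^\top\varphi=V^\top\varphi_g+rj$, and the active rows read $M\ddot\varphi_g+D\dot\varphi_g+L\varphi_g=Vj$.

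By Assumption 1, $L^{cc}-Z_cbZ_c^\top$ is positive definite. By Schur complements, so is $b^{-1}-r$. Solving $(b^{-1}-r)j=b^{-1}P+V^\top\varphi_g$ gives (4) and (5), and ${\rm range}\,K={\rm range}\,V$.

The matrix $L-K$ is the Kron reduction of the faulted Laplacian, so it is positive semidefinite. This gives $K\preceq L$ and $K\mathbf 1=0$. Finally, the same elimination applied to $L^{\rm ph}x=Zj$ gives $Lx_g=Vj$ and $Z^\top x=V^\top x_g+rj$. This is the last identity. ∎

We assume $p\ne0$, since otherwise there is no transient. Write $L_f=L-K$ and $\|x\|_*^2=\sum_i x_i^2/m_i$, with $0/0=0$ and $x_i^2/0=\infty$ for $x_i\neq0$. We attach two numbers to the contingency:
$$
\kappa=\max_{0\ne x\perp\mathbf 1}\frac{x^\top Kx}{x^\top Lx},\qquad
\frac1{\tau_0^2}=\sup_{0\ne x\in{\rm range}K}\frac{\|x\|_*^2}{x^\top L^\dagger x}. \tag{6}
$$
The number $\kappa\in(0,1]$ depends only on the network, and $\kappa<1$ exactly when the faulted network is connected. In that case we put $a=\kappa/(1-\kappa)$. The time $\tau_0$ does not depend on the dampings. It is positive exactly when the fault acts only on nodes with inertia, meaning that the rows of $V$ vanish at all droop controlled nodes.

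The angle coherence measure and the primary control effort are
$$
\mathcal P_\varphi=\int_0^\infty\varphi^\top D\varphi\,{\rm d}t,\qquad
\mathcal P_\omega=\int_0^\infty\omega^\top D\omega\,{\rm d}t . \tag{7}
$$
For uniform damping $d$, the first is $d$ times the measure of [4]. In general, the unweighted measure lies between $\mathcal P_\varphi/\max_i d_i$ and $\mathcal P_\varphi/\min_i d_i$. We compare (7) with the Dirac-$\delta$ values
$$
\mathcal P^\delta_\varphi=\tfrac12\tau^2\,p^\top L^\dagger p,\qquad
\mathcal P^\delta_\omega=\tfrac12\tau^2\|p\|_*^2 . \tag{8}
$$

For a single line $\alpha$–$\beta$, the quantities $b$, $P$ and $r$ are scalars and $V=v$ is a vector. Let $\Omega$ be the resistance distance between $\alpha$ and $\beta$ in the intact physical network. Proposition 1 gives
$$
\begin{gathered}
\kappa=\frac{b(\Omega-r)}{1-br},\qquad \tau_0^2=\frac{\Omega-r}{\|v\|_*^2},\\
\mathcal P^\delta_\varphi=\frac{P^2\tau^2(\Omega-r)}{2(1-br)^2},\qquad
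\mathcal P^\delta_\omega=\frac{P^2\tau^2\|v\|_*^2}{2(1-br)^2}.
\end{gathered} \tag{9}
$$
Here $r=0$ if both ends are active, $r=[(L^{cc})^{-1}]_{\beta\beta}$ if only $\beta$ is passive, and $r=e_{(\alpha,\beta)}^\top(L^{cc})^{-1}e_{(\alpha,\beta)}$ if both are passive. Up to the factor $d$, the second line of (9) contains the six formulas of [4, Props. 7 and 8].

## IV. Exact Expressions for the Performance Measures

We first record a standard stability fact. Let $\Lambda\succeq0$ have kernel spanned by $\mathbf 1$. Then every solution of $M\ddot\varphi+D\dot\varphi+\Lambda\varphi=0$ converges exponentially to a multiple of $\mathbf 1$.

Indeed, a mode $xe^{\zeta t}$ satisfies $\zeta^2x^*Mx+\zeta x^*Dx+x^*\Lambda x=0$. Hence ${\rm Re}\,\zeta<0$, or else $\zeta=0$ and $x\propto\mathbf 1$. The zero eigenvalue is simple, because the conserved quantity $\mathbf 1^\top(M\omega+D\varphi)$ does not vanish on its eigenvector. Along (4) this quantity is identically zero, so $\varphi\to0$ exponentially.

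**Proposition 2 (Reduction to the fault interval).** *Let $\psi(t)=\int_0^t\varphi$ and $U=\tau p+K\psi(\tau)$. Then*
$$
\mathcal P_\omega=p^\top\varphi(\tau)+\tfrac12\varphi(\tau)^\top K\varphi(\tau), \tag{10}
$$
$$
\mathcal P_\varphi=\tfrac12U^\top L^\dagger U-\tfrac12\psi(\tau)^\top K\psi(\tau)-\int_0^\tau p^\top\psi\,{\rm d}t . \tag{11}
$$

*Proof.* Multiply (4) by $\omega^\top$ and integrate over $[0,\infty)$. The energy $\frac12(\omega^\top M\omega+\varphi^\top L\varphi)$ vanishes at both ends, which gives (10).

Next, integrating (4) shows that $M\ddot\psi+D\dot\psi+L\psi$ equals $tp+K\psi(t)$ for $t\le\tau$, and equals $U$ afterwards. In particular $L\psi(\infty)=U$. Multiply this equation by $\dot\psi^\top=\varphi^\top$ and integrate:
$$
\mathcal P_\varphi+\tfrac12U^\top L^\dagger U=\int_0^\tau t\,p^\top\dot\psi\,{\rm d}t+\tfrac12\psi(\tau)^\top K\psi(\tau)+U^\top\big(\psi(\infty)-\psi(\tau)\big).
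$$
Now use $U^\top\psi(\infty)=U^\top L^\dagger U$ and integrate the first term on the right by parts. This gives (11). ∎

**Remark 1.** Since $\psi(t)=O(t^2)$, (11) gives $\mathcal P_\varphi/\mathcal P_\varphi^\delta\to1$ as $\tau\to0$. The resistance distance law of [4] thus holds for arbitrary inertias and dampings once the angles are weighted by $D$. For the control effort, the impulse value with heterogeneous machines is already known from [3].

In the rest of this section $\kappa<1$. The matrix $L_f$ is then invertible on $\mathbf 1^\perp$, and inverses of $L_f$ and $L$ are taken on that space. We put $G(\zeta)=(\zeta^2M+\zeta D+L_f)^{-1}$, which exists for ${\rm Re}\,\zeta\ge0$, $\zeta\ne0$.

**Proposition 3 (Spectral measure of the faulted network).** *There is a measure $E$ on $(0,\infty)$, with values in the real positive semidefinite operators on $\mathbf 1^\perp$ and total mass $\mathbb I$, with the following properties. Let $x\perp\mathbf 1$, and let $\varphi_x$ solve $M\ddot\varphi+D\dot\varphi+L_f\varphi=L_f^{1/2}x$ from rest. Then*
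$$
L_f^{1/2}\varphi_x(t)=\int(1-\cos\nu t)\,E({\rm d}\nu)\,x, \tag{12}
$$
$$
L_f^{1/2}G(\zeta)L_f^{1/2}=\int\frac{\nu^2}{\zeta^2+\nu^2}\,E({\rm d}\nu)\qquad(\zeta>0), \tag{13}
$$
$$
\int\nu^2\,x^\top E({\rm d}\nu)\,x=\|L_f^{1/2}x\|_*^2 . \tag{14}
$$

*Proof.* Define $C(t)x=x-L_f^{1/2}\varphi_x(t)$. Then $C(0)=\mathbb I$, and $C$ decays exponentially by the stability fact above. Its Laplace transform is
$$
\hat C(\zeta)=\zeta^{-1}\big(\mathbb I-L_f^{1/2}G(\zeta)L_f^{1/2}\big).
$$
This is symmetric, so $C(t)$ is symmetric. At $\zeta={\rm i}\nu$ one has $G^*=\overline G$ and $G^*-G=2{\rm i}\nu\,G^*DG$. Therefore
$$
{\rm Re}\,\hat C({\rm i}\nu)=L_f^{1/2}G^*DG\,L_f^{1/2}\succeq0 .
$$
Thus $x^\top C(|t|)x$ is a bounded, continuous, integrable function with a nonnegative Fourier transform. Such a transform is integrable, and Fourier inversion applies. It gives
$$
C(t)=\int\cos\nu t\,E({\rm d}\nu),\qquad E({\rm d}\nu)=\frac2\pi\,{\rm Re}\,\hat C({\rm i}\nu)\,{\rm d}\nu .
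$$
Setting $t=0$ gives the total mass. Equation (12) follows, and (13) is its Laplace transform.

For $y=L_f^{1/2}x$ we have
$$
\zeta^2y^\top G(\zeta)y=\max_u\big[2y^\top u-u^\top(M+D/\zeta+L_f/\zeta^2)u\big].
$$
This increases to $\|y\|_*^2$ as $\zeta\to\infty$. Monotone convergence in (13) gives (14). ∎

For a bounded real function $h$, write $\langle h\rangle=\int h(\nu\tau)E({\rm d}\nu)$. The Cauchy–Schwarz inequality gives
$$
|y^\top\langle h_1h_2\rangle x|^2\le (y^\top\langle h_1^2\rangle y)(x^\top\langle h_2^2\rangle x).
$$
Taking $h_1=1$ yields Kadison's inequality [18],
$$
|\langle h\rangle x|^2\le x^\top\langle h^2\rangle x . \tag{15}
$$
We also introduce
$$
q=L_f^{-1/2}p,\qquad A=L_f^{-1/2}KL_f^{-1/2},\qquad B=A(\mathbb I+A)^{-1}.
$$
By (6), the largest eigenvalues of $A$ and $B$ are $a$ and $\kappa$. Since $L_f^{1/2}L^{-1}L_f^{1/2}=(\mathbb I+A)^{-1}$, we have $\mathcal P_\varphi^\delta=\frac12\tau^2q^\top(\mathbb I-B)q$.

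**Proposition 4 (Spectral form of the measures).** *If $\kappa<1$, then*
$$
\mathcal P_\omega=q^\top\langle1-\cos\rangle q+\tfrac12\,q^\top\langle1-\cos\rangle A\langle1-\cos\rangle q, \tag{16}
$$
$$
\mathcal P_\varphi=\tfrac12\tau^2\big[q^\top\langle w\rangle q-q^\top\langle s\rangle B\langle s\rangle q\big]. \tag{17}
$$

*Proof.* On $[0,\tau]$ we have $\varphi=\varphi_q$, so (16) follows from (10) and (12).

Put $y=\langle s\rangle q$. Integrating (12) once and twice gives
$$
L_f^{1/2}\psi(\tau)=\tau(q-y),\qquad \int_0^\tau p^\top\psi\,{\rm d}t=\tfrac12\tau^2q^\top\langle1-w\rangle q .
$$
Hence $L_f^{-1/2}U=\tau[(\mathbb I+A)q-Ay]$, and
$$
\begin{aligned}
\tau^{-2}U^\top L^\dagger U&=q^\top(\mathbb I+A)q-2q^\top Ay+y^\top A^2(\mathbb I+A)^{-1}y,\\
\tau^{-2}\psi(\tau)^\top K\psi(\tau)&=q^\top Aq-2q^\top Ay+y^\top Ay .
\end{aligned}
$$
The difference of these two lines is $|q|^2-y^\top By$. Inserting this into (11) gives (17). ∎

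## V. Performance Measures under Single Line Contingencies

For one line, (17) involves only two averages of a scalar random variable. We first show that a single frequency dominates every distribution.

**Proposition 5.** *Let $X\ge0$ be a random variable with $\mathbb EX^2\le z^2$, where $0<z\le\infty$. There is a finite $X_0\in[0,z]$ such that $\mathbb E\,s(X)=s(X_0)$ and $\mathbb E\,w(X)\le w(X_0)$.*

*Proof.* Let $f(X)=\sin X-X\cos X$, and let $\bar X=4.493\ldots$ be its first positive zero. Since $s'=-f/X^2$, the function $s$ decreases on $[0,\bar X]$. At critical points $|s|=(1+X^2)^{-1/2}$, so $s(\bar X)$ is the global minimum. There is therefore a unique $X_0\in[0,\bar X]$ with $s(X_0)=\mathbb E\,s(X)$.

*Step 1: $X_0\le z$.* We may assume $z<\bar X$. The derivative of $u\mapsto s(\sqrt u)$ is $-f(X)/(2X^3)$ at $X=\sqrt u$. We have
$$
(f/X^3)'=-(3f-X^2\sin X)/X^4,\qquad (3f-X^2\sin X)'=Xf .
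$$
Thus $f/X^3$ decreases on $(0,\bar X]$, and it vanishes at $\bar X$. The function $u\mapsto s(\min(\sqrt u,\bar X))$ is consequently convex and nonincreasing. It lies below $s(\sqrt u)$, so Jensen's inequality gives $\mathbb E\,s(X)\ge s(z)$. Hence $X_0\le z$.

*Step 2: $\mathbb E\,w(X)\le w(X_0)$.* Define $\Gamma$ on $[s(\bar X),1]$ by $\Gamma(s(X))=w(X)$ for $0\le X\le\bar X$. It is increasing, because $w$ decreases on $[0,2\pi]$. With $x=X/2$, differentiation gives
$$
\frac{s'(X)}{w'(X)}=\frac12\Big[x\cot x+\frac{x^2}{1-x\cot x}\Big].
$$
Both terms decrease on $(0,\pi)$. For the second, this follows from $(1-x\cot x)/x^2=\sum_{k\ge1}2/(k^2\pi^2-x^2)$. So $\Gamma'(s(X))$ increases with $X$ on $(0,\bar X)$, and $\Gamma$ is concave.

For $X>\bar X$ we have $w(X)\le w(\bar X)$. This is clear up to $2\pi$, and beyond $2\pi$ it follows from $w\le\pi^{-2}<0.12<w(\bar X)$. Hence $w(X)\le\Gamma(s(X))$ for all $X\ge0$. Jensen's inequality now gives $\mathbb E\,w(X)\le\Gamma(s(X_0))=w(X_0)$. ∎

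Define
$$
F(X)=w(X)\big[1+a\sin^2(X/2)\big],\qquad z=\sqrt{1-\kappa}\;\frac{\tau}{\tau_0}, \tag{18}
$$
with $z=\infty$ if $\tau_0=0$. The factor announced in the introduction is $\Phi(\kappa)=\max_{X\ge0}F(X)$. We can now state the main result.

**Proposition 6 (Single line, arbitrary clearing time).** *Consider the outage of one line, with active or passive ends, that leaves the network connected. For all $\tau>0$ and all inertias and dampings,*
$$
1-\frac{\tau^2}{12\tau_0^2}\ \le\ \frac{\mathcal P_\varphi}{\mathcal P_\varphi^\delta}\ \le\ \max_{0\le X\le z}F(X). \tag{19}
$$
*If $\tau_0>0$, then also*
$$
\frac{\mathcal P_\omega}{\mathcal P_\omega^\delta}\le\begin{cases}F(z),&z\le\pi,\\[1mm] \dfrac{4}{(1-\kappa)z^2},&z\ge\pi,\end{cases} \tag{20}
$$
*and, as $\tau\to0$,*
$$
\frac{\mathcal P_\varphi}{\mathcal P_\varphi^\delta}=1+(4\kappa-1)\frac{\tau^2}{12\tau_0^2}+o(\tau^2). \tag{21}
$$
*Consequently:*

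1. *If $\kappa\le1/4$, then $\mathcal P_\varphi\le\mathcal P^\delta_\varphi$ and $\mathcal P_\omega\le\mathcal P^\delta_\omega$ for every $\tau$.*
2. *If $\kappa>1/4$ and $\tau_0>0$, then $\mathcal P_\varphi>\mathcal P^\delta_\varphi$ for all sufficiently small $\tau$.*
3. *If $\tau_0>0$, both ratios are at most $1+(4\kappa-1)_+\,\tau^2/(12\tau_0^2)$.*

*Proof.* The matrix $K$ has rank one and its range contains $p$. With $n=q/|q|$ we therefore have $A=a\,nn^\top$, $B=\kappa\,nn^\top$ and $|q|^2=p^\top L^\dagger p/(1-\kappa)$.

Let $\nu$ have the probability law $\rho=n^\top En$, and put $X=\nu\tau$. By (14),
$$
\mathbb EX^2=\tau^2\|p\|_*^2/|q|^2=z^2 .
$$
With $h=\mathbb E(1-\cos X)$, Proposition 4 becomes
$$
\frac{\mathcal P_\varphi}{\mathcal P_\varphi^\delta}=\frac{\mathbb E\,w(X)-\kappa\,[\mathbb E\,s(X)]^2}{1-\kappa},\qquad
\frac{\mathcal P_\omega}{\mathcal P_\omega^\delta}=\frac{2h+ah^2}{z^2}, \tag{22}
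$$
where the second identity requires $\tau_0>0$.

The lower bound in (19) follows from $w\ge1-X^2/12$ and $|s|\le1$. For the upper bound, Proposition 5 shows that the first ratio is at most $[w(X_0)-\kappa s(X_0)^2]/(1-\kappa)$. This equals $F(X_0)$, because $s(X)^2=w(X)\cos^2(X/2)$.

The function $u\mapsto1-\cos\min(\sqrt u,\pi)$ is concave, since its derivative is $s(\sqrt u)/2$ up to $u=\pi^2$ and zero afterwards. It lies above $1-\cos\sqrt u$. Hence $h\le1-\cos\min(z,\pi)$, which gives (20).

If $\tau_0>0$, then $\rho$ has a finite second moment. Dominated convergence gives
$$
\mathbb E\,w=1-z^2/12+o(\tau^2),\qquad \mathbb E\,s=1-z^2/6+o(\tau^2).
$$
Inserting these into (22) proves (21), and with it statement 2.

Finally, put $y=|\sin(X/2)|$. From $X/2\ge\arcsin y\ge y+y^3/6$ we get $X^2/4\ge y^2(1+y^2/3)$. Thus
$$
F(X)\le\frac{1+ay^2}{1+y^2/3}\le1+\Big(a-\frac13\Big)_+\frac{X^2}4 .
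$$
Here $a-1/3=(4\kappa-1)/[3(1-\kappa)]$. The right side of (20) is at most $F(\min(z,\pi))$. Statements 1 and 3 follow; the second inequality in statement 1 is trivial when $\tau_0=0$, since then $\mathcal P_\omega^\delta=\infty$. ∎

The upper bounds cannot be improved, even when the meshed part of the network is prescribed.

**Proposition 7 (Optimality).** *Fix a network, a loaded line between two active nodes $\alpha,\beta$ whose outage leaves it connected, and numbers $\tau,\tau_0>0$. Consider all systems obtained by attaching unloaded machines radially to $\alpha$ and $\beta$, and choosing positive inertias and dampings compatible with $\tau_0$. They share the same $\kappa$, $\mathcal P_\varphi^\delta$ and $\mathcal P_\omega^\delta$. Over these systems:*

1. *The suprema of the two ratios are the right sides of (19) and (20).*
2. *The infimum of $\mathcal P_\varphi/\mathcal P_\varphi^\delta$ is the minimum of the first expression in (22) over laws on $[0,\infty)$ with at most two atoms and $\mathbb EX^2\le z^2$.*
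3. *The infimum of $\mathcal P_\omega/\mathcal P_\omega^\delta$ is zero.*

*Proof.* We show that every law on $[0,\infty)$ with $\mathbb E\nu^2\le z^2/\tau^2$ is a weak limit of laws $\rho$ of such systems. It suffices to treat a law $\rho_0$ with finite support in $(0,\infty)$ and second moment exactly $z^2/\tau^2$. These laws are dense, because a missing part of the second moment can be carried by a vanishing weight placed far away.

Let $v=e_{(\alpha,\beta)}$, $R=v^\top L_f^\dagger v=\Omega/(1-\kappa)$ and $\mu=\Omega/\tau_0^2$. Put
$$
\chi(u)=R\int\frac{\nu^2}{u+\nu^2}\,\rho_0({\rm d}\nu).
$$
Then $\chi(0)=R$ and $u\chi(u)\to\mu$ at infinity. Since $\chi'<0$, there is exactly one simple zero $-\eta_j<0$ between consecutive poles, and there are no other zeros. Partial fractions of $1/(u\chi(u))$ give Foster's form [15],
$$
\frac1{\chi(u)}=\frac1R+\frac u\mu+\sum_j\frac{k_ju}{u+\eta_j},\qquad k_j=-\frac1{\eta_j\chi'(-\eta_j)}>0 .
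$$

Take $m_\alpha=m_\beta=2/\mu$. For each $j$, attach one machine of inertia $2k_j/\eta_j$ to $\alpha$ and another to $\beta$, each by a line of susceptance $2k_j$. Give the value $\epsilon$ to all dampings and to the inertias of the remaining active nodes.

At $\epsilon=0$ and $u=\zeta^2>0$, the matrix $\zeta^2M+L_f$ is positive definite. Eliminating all nodes except $\alpha$ and $\beta$ leaves the $2\times2$ matrix
$$
2\Big[\frac u\mu+\sum_j\frac{k_ju}{u+\eta_j}\Big]\mathbb I+\frac{vv^\top}R .
$$
Hence $v^\top G(\zeta)v\to\chi(\zeta^2)$ as $\epsilon\to0$. The laws $\rho$ have a fixed second moment, so they are tight. By (13) and uniqueness of the Stieltjes transform, they converge weakly to $\rho_0$.

At fixed $z$, both expressions in (22) are weakly continuous in the law. Point masses at a maximizer of $F$ on $[0,z]$, at $\min(z,\pi)$ and at $0$ give statements 1 and 3.

For statement 2, the first expression in (22) is concave on the compact convex set of laws with $\mathbb EX^2\le z^2$. By Bauer's principle, it attains its minimum at an extreme point. An extreme point has at most two atoms. Otherwise the weights of three disjoint sets could be varied in both directions while preserving the mass and the second moment. ∎

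**Remark 2.** For a line between two machines, $\kappa=b\Omega$ and $\tau_0^2=\Omega/(m_\alpha^{-1}+m_\beta^{-1})$. The simulations of [4] suggested a validity time involving the damping and the smallest nonzero Laplacian eigenvalue. The guarantee in Proposition 6 involves neither.

For example, $m_\alpha=m_\beta=0.064$ and $\Omega=0.05$, in per unit with time in seconds, give $\tau_0=40$ ms. For a $20$ ms outage, $\mathcal P_\varphi/\mathcal P_\varphi^\delta$ then lies between $0.979$ and $1.063$, whatever the rest of the system. Over all clearing times, the worst factors are $\Phi(1/2)\approx1.22$ and $\Phi(0.9)\approx5.36$.

## VI. Performance Measures under Multiple Line Contingencies

When several lines are opened, $q$ need not be an eigenvector of $B$. The worst factor for the control effort is unchanged, but the one for the angle coherence changes. For $\lambda>1$ define
$$
J_\lambda(c,X)=c^2+\frac{\kappa\,[1-c\,s(X)]^2}{\lambda-w(X)} .
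$$
Call $\lambda$ *admissible* if some real $c$ satisfies $J_\lambda(c,X)\le1/\lambda$ for all $X>0$. Let $\Psi(\kappa)$ be the infimum of the admissible values.

**Proposition 8 (Optimal factors for simultaneous outages).** *For any set of opened lines that leaves the network connected, any $\tau$, and any inertias and dampings,*
$$
\mathcal P_\omega\le\Phi(\kappa)\,\mathcal P_\omega^\delta,\qquad
\mathcal P_\varphi\le\Psi(\kappa)\,\mathcal P_\varphi^\delta . \tag{23}
$$
*For every $\kappa\in(0,1)$ both factors are the smallest possible, and $1<\Psi(\kappa)\le1/(1-\kappa)$.*

*Proof.* By (15), (16) and $A\preceq a\mathbb I$,
$$
\mathcal P_\omega\le q^\top\big\langle(1-\cos)+\tfrac a2(1-\cos)^2\big\rangle q=\tfrac12\,q^\top\langle X^2F\rangle q .
$$
By (14), this is at most $\Phi(\kappa)\mathcal P_\omega^\delta$. The function $F$ is maximal at some $X\le\pi$, and every $\kappa\in(0,1)$ is realized by one of two parallel lines. Proposition 7 therefore shows that $\Phi$ is optimal.

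*Range of $\Psi$.* The value $\lambda=1/(1-\kappa)$ is admissible with $c=0$. For any admissible pair $(\lambda,c)$, the limits $X\to\infty$ and $X\to0$ give
$$
\lambda c^2\le1-\kappa,\qquad \kappa(1-c)^2\le1-1/\lambda .
$$
Hence $1-1/\lambda\ge\kappa(1-\sqrt{1-\kappa})^2$, and so $\Psi>1$.

*Upper bound.* Let $(\lambda,c)$ be admissible, and put $y=\langle s\rangle q$. Expanding both sides verifies that
$$
\lambda q^\top Bq-y^\top By=\frac{\lambda(q-cy)^\top B(q-cy)-(\lambda cq-y)^\top B(\lambda cq-y)}{1-\lambda c^2}.
$$
Using $0\preceq B\preceq\kappa\mathbb I$, then (15), then admissibility, we obtain
$$
\lambda q^\top Bq-y^\top By\le\frac{\kappa\lambda}{1-\lambda c^2}\,q^\top\langle(1-cs)^2\rangle q\le q^\top\langle\lambda-w\rangle q .
$$
By (17), this says that $\mathcal P_\varphi\le\lambda\mathcal P_\varphi^\delta$.

*Optimality of $\Psi$.* Let $1<\lambda<\Psi(\kappa)$. The compact intervals $\{c:J_\lambda(c,X)\le1/\lambda\}$, for $X>0$, have no common point. By Helly's theorem on the line, two of them, say for $X_1$ and $X_2$, have empty intersection. Since $J_\lambda$ is convex and coercive in $c$, the minimax theorem gives a unit vector $n\in\mathbb R^2$ with
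$$
\ell:=\min_c\sum_{j=1}^2n_j^2J_\lambda(c,X_j)>1/\lambda .
$$
By continuity we may take $n_1>0>n_2$. Let $c$ be the minimizer, and write $s_j=s(X_j)$ and $w_j=w(X_j)$. Set
$$
q_j=n_j\frac{1-cs_j}{\lambda-w_j},\qquad y_j=s_jq_j .
$$
Stationarity in $c$ gives $c=\kappa n^\top y$. Also $\sum_j(\lambda-w_j)q_j^2=n^\top q-c\,n^\top y$. It follows that $\ell=\kappa n^\top q$, and that
$$
\sum_j(\lambda-w_j)q_j^2+\kappa(n^\top y)^2=n^\top q<\lambda\kappa(n^\top q)^2 .
$$
This says that (17) exceeds $\lambda\mathcal P_\varphi^\delta$ when $B=\kappa nn^\top$ and $E$ is diagonal with point masses at $X_1/\tau$ and $X_2/\tau$.

It remains to approach these data by networks. Take three machines $0,1,2$, with surviving lines $0$–$j$ of susceptance $k_j=n_j^{-2}$. Open a line $1$–$2$ of susceptance $a(1-\epsilon)$, together with lines parallel to $0$–$j$ of susceptance $\epsilon ak_j$.

The coordinates $\sqrt{k_j}(\varphi_j-\varphi_0)$ differ from $L_f^{1/2}\varphi$ by an isometry. In them,
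$$
A=a\big[(1-\epsilon)nn^\top+\epsilon\mathbb I\big].
$$
So the contingency has the prescribed $\kappa$. Since $A$ is invertible and $p=K\theta^\star$, the operating point can be chosen to produce the required $q$.

Take $m_j=k_j\tau^2/X_j^2$, $m_0=1/\epsilon$ and $D=\epsilon\mathbb I$. As $\epsilon\to0$, we have $B\to\kappa nn^\top$, and the left side of (13) tends to ${\rm diag}\big(k_j/(m_j\zeta^2+k_j)\big)$. The second moments stay bounded. As in Proposition 7, $E$ converges weakly to the required measure. Hence $\mathcal P_\varphi>\lambda\mathcal P_\varphi^\delta$ for small $\epsilon$. ∎

The threshold $\kappa=1/4$ thus persists for the control effort, whereas for the angle coherence it is specific to single lines. The next estimates remain valid when the network splits. They cover, for instance, the temporary loss of all lines at one machine, subject to Assumption 1.

**Proposition 9 (Accuracy of the Dirac-$\delta$ formulas).** *Consider any contingency with $\tau_0>0$, including the case $\kappa=1$. Let $u_i=p_i/m_i$ at machines and $u_i=0$ at the other active nodes. For every $\tau>0$,*
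$$
\Big|\frac{\mathcal P_\varphi}{\mathcal P_\varphi^\delta}-1\Big|\le\frac{2\tau^2}{3\tau_0^2}, \tag{24}
$$
$$
\mathcal P_\omega^\delta-\frac{\tau^3}3u^\top Du-\frac{\tau^4}6u^\top Lu\ \le\ \mathcal P_\omega\ \le\ \Big(1+\frac{\kappa\tau^2}{4\tau_0^2}\Big)\mathcal P_\omega^\delta . \tag{25}
$$

*Proof.* First let $\kappa<1$. If $|h(X)|\le CX^2$, then (14) and the Cauchy–Schwarz inequality give
$$
\big|x^\top L_f^{-1/2}\langle h\rangle q\big|\le C\tau^2\|x\|_*\|p\|_*\qquad(x\in{\rm range}\,K). \tag{26}
$$

Put $\Delta=\langle1-s\rangle q$. By (17),
$$
2\tau^{-2}(\mathcal P_\varphi-\mathcal P_\varphi^\delta)=-q^\top\langle1-w\rangle q+2(Bq)^\top\Delta-\Delta^\top B\Delta .
$$
Let $H=p^\top L^\dagger p/\tau_0^2$, so that $\|p\|_*^2\le H$. The vector $L_f^{1/2}Bq=KL^\dagger p$ lies in ${\rm range}\,K$, and (6) gives $\|KL^\dagger p\|_*^2\le\kappa^2H$. By (26), the first two terms are at most $\tau^2H/12$ and $\tau^2H/3$ in modulus. By (15) and $(1-s)^2\le X^2/4$, the third is at most $\tau^2H/4$ in modulus. Adding these proves (24).

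For the upper bound in (25), use (10). By (26), its first term is at most $\mathcal P_\omega^\delta$. Put $x=K\varphi(\tau)$ and $Q=x^\top\varphi(\tau)$. Since $KL^\dagger K\preceq\kappa K$, we have $\|x\|_*^2\le\kappa Q/\tau_0^2$. By (12) and (26), $Q\le\frac12\tau^2\|x\|_*\|p\|_*$. Hence $Q/2\le\kappa\tau^2\mathcal P_\omega^\delta/(4\tau_0^2)$.

For the lower bound, let $\sigma({\rm d}\nu)=\nu^2q^\top E({\rm d}\nu)q$, which has mass $\|p\|_*^2$. By (16),
$$
\mathcal P_\omega\ge\frac{\tau^2}2\int w(\nu\tau)\,\sigma({\rm d}\nu).
$$
With $\zeta=2/\tau$ one has $1-w(\nu\tau)\le\frac43\nu^2/(\nu^2+\zeta^2)$. By (13) and the variational formula in the proof of Proposition 3,
$$
\int\frac{\nu^2\,\sigma({\rm d}\nu)}{\nu^2+\zeta^2}=\|p\|_*^2-\zeta^2p^\top G(\zeta)p\le u^\top\Big(\frac D\zeta+\frac L{\zeta^2}\Big)u .
$$
This gives the lower bound.

If $\kappa=1$, replace $K$ by $(1-\epsilon)K$ in (4) and keep $p$. The arguments above use only $0\preceq K\preceq\kappa L$ with $\kappa<1$ and $p\in{\rm range}\,K$, so they apply. The time $\tau_0$ is unchanged, and (10) and (11) are continuous in $\epsilon$. Let $\epsilon\to0$. ∎

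## VII. Primary Control Effort with Sinusoidal Power Flows

Now let each line $e$ carry the power $b_e\sin\delta_e$, where $\delta_e$ is the angle difference across it. Let $\theta^\star$ be an equilibrium, and choose $\eta>0$ with $|\delta_e^\star|+\eta<\pi/2$ for all $e$.

We open one line between two machines $\alpha$ and $\beta$, and assume that the network stays connected. The line has susceptance $b$, angle $\delta^\star$ and load $P=b\sin\delta^\star$. Put
$$
b_e^-=b_e\cos(|\delta_e^\star|+\eta),\qquad b^+=b\cos\big((|\delta^\star|-\eta)_+\big),\qquad \mu=m_\alpha^{-1}+m_\beta^{-1}.
$$
With the weights $b_e^-$, let $\Omega_e^-$ be the resistance distance across $e$ in the intact network. With the same weights, let $R$ be the resistance distance between $\alpha$ and $\beta$ in the faulted network. Finally, set
$$
S=\sin^2\Big(\tfrac12\min\big(\tau\sqrt{\mu/R},\,\pi\big)\Big),\qquad
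\bar{\mathcal P}=2P^2RS\,(1+b^+RS).
$$

**Proposition 10.** *Suppose that $2\bar{\mathcal P}\,\Omega_e^-<\eta^2$ for every line $e$. Then every line angle stays within $\eta$ of its operating value, the system returns to $\theta^\star$, and $\mathcal P_\omega\le\bar{\mathcal P}$. If moreover $b^+R\le1/3$, then $\mathcal P_\omega\le\frac12P^2\tau^2\mu$.*

*Proof.* For $|x|\le\eta$ let
$$
W_e(x)=b_e\big[\cos\delta_e^\star-\cos(\delta_e^\star+x)-x\sin\delta_e^\star\big].
$$
Extend $W_e$ to a $C^2$ function whose second derivative is constant on each side of this interval. Then $W_e''\ge b_e^-$ everywhere, and $W_{\alpha\beta}''\le b^+$. Let $W$ be the sum of $W_e(\delta_e-\delta_e^\star)$ over all lines, and let $W_f$ be the sum over the surviving lines. Put $y=\varphi_\alpha-\varphi_\beta$.

Consider the swing dynamics with potential $W_f-Py$ during the outage and $W$ afterwards. It coincides with the true dynamics as long as all $|\delta_e-\delta_e^\star|\le\eta$. In both phases the passive angles minimize the same strongly convex function. They are therefore $C^1$, globally Lipschitz functions of the active angles, and the solution exists for all times.

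Let $T=\frac12\omega^\top M\omega$. During the outage, the energy balance gives $T+W_f\le Py$. The Cauchy–Schwarz inequality gives $T\ge\dot y^2/(2\mu)$, and Dirichlet's principle gives $W_f\ge y^2/(2R)$. The case $P=0$ is trivial. Otherwise $\xi=y/(PR)$ satisfies
$$
\dot\xi^2\le\frac\mu R\,(2\xi-\xi^2),\qquad \xi(0)=0 .
$$
So $0\le\xi\le2$, and $\arccos(1-\xi)$ grows at rate at most $\sqrt{\mu/R}$ wherever $0<\xi<2$. Hence $\xi\le2S$ on $[0,\tau]$. On this interval,
$$
T+W\le Py+W_{\alpha\beta}(y)\le Py+\tfrac12b^+y^2\le\bar{\mathcal P}. \tag{27}
$$

After reclosure $T+W$ does not increase. Dirichlet's principle gives $W\ge(\delta_e-\delta_e^\star)^2/(2\Omega_e^-)$ for each line. Thus $|\delta_e-\delta_e^\star|<\eta$ at all times, and the solution is that of the true system.

The trajectory is bounded, by (27) and the conservation of $\sum_i(m_i\omega_i+d_i\varphi_i)=0$. By LaSalle's principle it approaches the states with $\omega=0$ and $\nabla W=0$. These are uniform angle shifts, and the conservation law forces the shift to vanish. The total energy balance now gives
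$$
\mathcal P_\omega=Py(\tau)+W_{\alpha\beta}(y(\tau))\le\bar{\mathcal P}.
$$
Finally, $\bar{\mathcal P}\le\frac12P^2\tau^2\mu\,\max F$, where $F$ is formed with $a=b^+R$. This maximum equals one for $a\le1/3$, by the proof of Proposition 6. ∎

## VIII. Conclusion

In linearized lossless networks, the Dirac-$\delta$ formulas of [4] control outages of finite duration for arbitrary inertias and dampings, once the angles are weighted by the dampings. For one line that does not split the network, the optimal upper bounds relative to these formulas depend only on $\kappa$ and $\tau/\tau_0$. When the fault acts only on nodes with inertia, the formula for the angle coherence is an upper bound at all clearing times if and only if $\kappa\le1/4$. For several lines that do not split the network, the optimal factors are $\Phi(\kappa)$ for the control effort and $\Psi(\kappa)$ for the angle coherence.

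Our nonlinear result is restricted to the control effort and to a line between two machines. A nonlinear bound on the angle coherence remains open. So does the case of lossy lines, where the symmetry used in Proposition 3 is lost.
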